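\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\ED}[1]{\overset{#1}{ED}}
\newcommand{\pf}{\noindent--\textit{Proof}--\\}
\newcommand{\QED}{\hfill\textit{Q.E.D.}\par\medskip}
\newcommand{\logit}{\operatorname{logit}}

\title{Finite-Sample Superiority of the Moving Interval Method for the Discretization of a Continuous Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown continuous distribution can be discretized by intervals chosen in advance (``fixed interval method'') or by intervals between order statistics (``moving interval method''). Sheena showed that, for the symmetrized $\alpha$-divergence, the second-order asymptotic risk of the moving interval method with quantiles does not exceed that of the fixed interval method. We prove two inequalities for the exact risks. First, with suitably rounded ranks, the moving interval method beats by an explicit margin every fixed partition whose expected counts are at least one, for any sample size and any number of intervals. Second, when the two methods have the same nominal cell probabilities (multiples of $1/(n+1)$, none above $1/2$), the moving interval method with $n$ observations is at least as good as the fixed interval method with $n+1$ observations for \emph{every} symmetric $f$-divergence. Here $n+1$ can never be replaced by $n+2$. Both results extend to recursive partitions in any dimension.
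\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62G30; Secondary 60E15

\section{Introduction}
Discretization replaces a continuous distribution by the probabilities of finitely many intervals. Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from a ``mother distribution'' with a continuous distribution function $F$, and let the real line be cut into $p+1\ge2$ intervals. Throughout the paper we write
\[
N\triangleq n+1,\qquad K\triangleq p+1 .
\]

Sheena \cite{Sheena} compared two ways of cutting. In the \emph{fixed interval method} the intervals do not depend on the sample. Their unknown probabilities $m=(m_0,\ldots,m_p)$, assumed positive, are estimated by the relative frequencies $\hat m$. In the \emph{moving interval method} we choose ranks
\begin{equation}\label{ranks}
0=n_0<n_1<\cdots<n_p<n_{p+1}=N,\qquad k_i\triangleq n_{i+1}-n_i,
\end{equation}
and cut at the order statistics $X_{(n_1)},\ldots,X_{(n_p)}$. Now the true probabilities $\hat m$ of the intervals are random, and they are estimated by a prescribed vector $m$. Whatever $F$ is, $\hat m$ has the Dirichlet distribution with parameters $(k_0,\ldots,k_p)$. In particular $\hat m_i\sim Beta(k_i,N-k_i)$.

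The loss is the $f$-divergence
\[
D_f[m:\hat m]\triangleq\sum_{i=0}^p m_i\,f(\hat m_i/m_i),
\]
where $f$ is convex on $(0,\infty)$, $f(1)=0$ and $f(0)\triangleq f(0+)$. No smoothness is assumed. We call $f$ \emph{symmetric} if $f(x)=xf(1/x)$. Total variation, squared Hellinger distance, triangular discrimination, and the Jensen--Shannon and Jeffreys divergences are examples. The $\alpha$-divergence is given by $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(x)=x^{(\alpha-3)/2}$. Its symmetrization is
\begin{equation}\label{sym}
\frac{f_\alpha(x)+f_{-\alpha}(x)}2=\int_1^x(x-u)\,u^{-3/2}\cosh\Bigl(\frac\alpha2\log u\Bigr)du .
\end{equation}
The risk $E[D_f[m:\hat m]]$ is denoted by $ED_I$ for the fixed interval method and by $ED_P$ for the moving interval method. We write $\ED{\alpha}$ when $f=f_\alpha$ and $\ED{|\alpha|}$ when $f$ is \eqref{sym}. The power series of $\cosh$ shows that, for both methods,
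\begin{equation}\label{mono}
\ED{|\alpha|}\ \text{ is a nondecreasing convex function of }\alpha^2 .
\end{equation}

Theorems 1 and 2 of \cite{Sheena} expand the two risks up to the order $n^{-2}$ (see also \cite{Sheena18}). Theorem 3 there concludes that the truncated expansion of $\ED{|\alpha|}_P$, with equal nominal probabilities and randomly rounded ranks, is at most that of $\ED{|\alpha|}_I$. This concerns fixed $p$ and $m$ as $n\to\infty$. The two truncated expansions can coincide, so the theorem does not always order the actual risks even for large $n$. A later paper of Sheena \cite{Sheena23} treats several dimensions at the order $n^{-1}$ and leaves the superiority there open. We know of no earlier finite-sample comparison.

In Section \ref{fixed} we show that the truncated expansion for the fixed interval method is a true lower bound of the risk (Theorem \ref{lower}). Section \ref{moving} gives upper bounds for the moving interval method. Section \ref{comp} contains the main results. Theorem \ref{alpha} turns Sheena's comparison into a strict finite-sample inequality, in which $p$ may be as large as $n-1$. Theorem \ref{all} covers all symmetric $f$-divergences and is sharp. Corollary \ref{multi} extends them to several dimensions.

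\section{Main Result}
We first bound the risk of each method separately, and then compare the two.

\subsection{Fixed Intervals}\label{fixed}
If $|\alpha|\ge1$, the function \eqref{sym} is infinite at $x=0$. Since an interval is empty with positive probability,
\begin{equation}\label{inf}
\ED{|\alpha|}_I=\infty\qquad(|\alpha|\ge1).
\end{equation}
The expansion of this risk is therefore only formal in that range, and we consider $|\alpha|<1$. Let
\[
M\triangleq\sum_{i=0}^p m_i^{-1}\ (\ge K^2),\qquad
L_\alpha(M)\triangleq\frac p{2n}+\frac{(\alpha^2+7)(M-1)-2(\alpha^2+3)p}{32n^2}.
\]
This is the truncated expansion of $\ED{|\alpha|}_I$ in \cite{Sheena}. It increases with $M$ and $\alpha^2$. From $p/(2n)=p/(2N)+p/(2nN)$ we get
\begin{equation}\label{L0}
L_0(M)\ge\frac p{2N}+\frac{7M+10p-7}{32N^2}>\frac p{2N}+\frac{7M}{32N^2}.
\end{equation}

\begin{theo}\label{lower}
Let $|\alpha|<1$.

(i) If $nm_i\ge2$ for all $i$, then
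\begin{equation}\label{lowalpha}
\ED{\alpha}_I\ge\frac p{2n}+\frac{(\alpha-3)(3\alpha-7)(M-1)-6(\alpha-3)(\alpha-1)p}{96n^2},
\end{equation}
and consequently $\ED{|\alpha|}_I\ge L_\alpha(M)$.

(ii) If $nm_i\ge1$ for all $i$, then $\ED{|\alpha|}_I\ge L_0(M)$.
\end{theo}
\pf
Put $s=(1+\alpha)/2$ and $r=1-s$. Fix $i$, and write $m=m_i$, $q=1-m$, $\mu=nm$ and $Y=\hat m_i/m_i$. Then $E[f_\alpha(Y)]=(1-E[Y^s])/(rs)$. With $S'\sim Bin(n-1,m)$,
\[
E[Y^s]=\mu^rE[(1+S')^{-r}]=\frac{\mu^r}{\Gamma(r)}\int_0^\infty u^{-s}e^{-u}(q+me^{-u})^{n-1}du .
\]
Substitute $e^{-mw}=q+me^{-u}$, that is, $w=\int_0^u(m+qe^x)^{-1}dx$. The range of $w$ is $(0,w_0)$ with $w_0=-m^{-1}\log q$. We obtain
\[
E[Y^s]=E\bigl[(T/u(T))^s;\ T<w_0\bigr],
\]
where $T$ has the gamma distribution with shape $r$ and rate $\mu$.

Let $\eta(w)=w/2+(2-q)w^2/12$ and $h=1-q\eta$. Put $z=w/h$ on the interval $[0,w_*)$ where $h>0$. From $e^z\ge1+z+z^2/2$,
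\[
h^2(m+qe^z-z')\ge q\bigl(wh+w^2/2-h\eta-w\eta'\bigr)=q^2(\eta-w/2)^2\ge0 .
\]
Hence $\int_0^{z(w)}(m+qe^x)^{-1}dx\le w$. Letting $w\uparrow w_*$ gives $w_0\le w_*$, and we have $z\le u$ on $(0,w_0)$. On this interval, therefore,
\[
(w/u)^s\le(1-q\eta)^s\le1-sq\eta-\frac{rsq^2w^2}8=1-sq\Bigl(\frac w2+cw^2\Bigr)\triangleq g(w),
\qquad c\triangleq\frac{2-q}{12}+\frac{rq}8 .
\]

Next we show that $E[g(T)\mid T\ge w_0]\ge0$. The logarithmic mean exceeds the geometric mean, so $w_0\le v\triangleq q^{-1/2}$. Since $r<1$, the conditional law of $T-w_0$ is stochastically smaller than the exponential law with rate $\mu$. As $g$ decreases,
\[
\frac{E[g(T)\mid T\ge w_0]}{sq}\ge\frac{v^2}s-\frac12\Bigl(v+\frac1\mu\Bigr)-c\Bigl(v^2+\frac{2v}\mu+\frac2{\mu^2}\Bigr).
\]
Note that $v\ge1$. If $\alpha=0$ and $\mu\ge1$, then $c\le1/6$ and the right-hand side is at least $v^2(2-1-5/6)>0$. If $\mu\ge2$, then by $1/s\ge1+r$ it is at least
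\[
r\Bigl(v^2-\frac5{16}\Bigr)+\frac1{12}\Bigl(10v^2-8v-3+\frac1v+\frac1{2v^2}\Bigr),
\]
which is positive because $10v^2-8v+1/v\ge2v+1/v\ge3$.

In both cases $E[Y^s]\le E[g(T)]$. Inserting $E[T]=r/\mu$ and $E[T^2]=r(r+1)/\mu^2$,
\[
mE[f_\alpha(Y)]\ge\frac q{2n}+\frac{(1+r)\,q\,\{4+(3r-2)q\}}{24\,m\,n^2}.
\]
The sum of the right-hand sides over $i$ is
\[
\frac p{2n}+\frac{(1+r)\{(3r+2)(M-1)-6rp\}}{24n^2},
\]
which equals the bound in \eqref{lowalpha}. Averaging over $\pm\alpha$ completes (i). The case $\alpha=0$ and \eqref{mono} give (ii).\QED

We add two comments.
\begin{enumerate}
\item The bound \eqref{lowalpha} is the expansion in Corollary 1 of \cite{Sheena} with the remainder deleted and no constant changed. A second-order lower bound of a similar kind for the entropy is due to Braess and Sauer \cite{BS}. For the order of the bias of plug-in power sums, see Jiao et al.\ \cite{JVHW}.
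\item Some condition on $m$ is unavoidable, since $\ED{|\alpha|}_I\to0$ as $m\to(1,0,\ldots,0)$ with $n$ fixed.
\end{enumerate}

\subsection{Moving Intervals}\label{moving}
In this subsection all nominal probabilities equal $1/K$. We consider two choices of ranks. The \emph{balanced ranks}, defined for $n\ge p$, are
\[
n_i=\lfloor iN/K\rfloor .
\]
The \emph{randomized ranks} of \cite{Sheena} are $n_i=\lfloor in/K\rfloor+I_i$ $(1\le i\le p)$. Here the $I_i$ are Bernoulli variables, independent of each other and of the sample, and $\theta_i\triangleq E[I_i]$ is the fractional part of $in/K$. The risk averaged over the $I_i$ is denoted by $ED_P^*$. For these ranks we assume
\begin{equation}\label{cond}
p=1\text{ and }n\ge2,\qquad\text{or}\qquad p\ge2\text{ and }\frac nK\ge\frac{6(7p+24)}{5p-8}.
\end{equation}
The last fraction decreases in $p$. It is $114$ at $p=2$ and below $15$ for $p\ge9$.

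\begin{prop}\label{upper}
Let $|\alpha|\le1$.

(i) For the balanced ranks, $\displaystyle\ED{|\alpha|}_P\le\frac p{2N}+\frac{K^2}{3\sqrt3\,N^2}$.

(ii) For the randomized ranks, $\ED{|\alpha|}{}_P^*<L_\alpha(K^2)$ under \eqref{cond}.
\end{prop}
\pf
Let $\psi$ be the digamma function. For $\alpha=1$ the function \eqref{sym} is $\frac12(x-1)\log x$. For any ranks \eqref{ranks},
\[
E[\log\hat m_i]=\psi(k_i)-\psi(N),\qquad
E[\hat m_i\log\hat m_i]=\frac{k_i}N\{\psi(k_i+1)-\psi(N+1)\}.
\]
Together with \eqref{mono}, these give
\begin{equation}\label{jeff}
\ED{|\alpha|}_P\le\ED{|1|}_P=\frac{p+\Psi}{2N},\qquad
\Psi\triangleq\frac1K\sum_{i<j}(k_i-k_j)\{\psi(k_i)-\psi(k_j)\}.
\end{equation}
Write $N/K=l+\theta$ with an integer $l\ge1$ and $0\le\theta<1$. For the balanced ranks, $K\theta$ of the $k_i$ equal $l+1$ and the rest equal $l$. Thus
\[
\Psi=\frac{K\theta(1-\theta)}l=\frac{K^2}N\,\theta(1-\theta)\Bigl(1+\frac\theta l\Bigr)
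\le\frac{K^2}N\,\theta(1-\theta^2)\le\frac{2K^2}{3\sqrt3\,N}.
\]
This proves (i). Part (ii) is proved in the Appendix.\QED

\subsection{Comparison of two methods}\label{comp}
We first let the fixed intervals be arbitrary, as in Theorem 3 of \cite{Sheena}.

\begin{theo}\label{alpha}
Let $\alpha$ be real. Let the fixed intervals have probabilities $m_0,\ldots,m_p$, and let the moving interval method use the nominal probabilities $1/(p+1)$.

(i) If $nm_i\ge1$ for all $i$, then with the balanced ranks
\[
\ED{|\alpha|}_I\ \ge\ \ED{|\alpha|}_P+\frac{M}{40(n+1)^2}.
\]

(ii) If $nm_i\ge2$ for all $i$ and \eqref{cond} holds, then with the randomized ranks $\ED{|\alpha|}_I\ge\ED{|\alpha|}{}_P^*$. The inequality is strict for $|\alpha|\le1$.
\end{theo}
\pf
For $|\alpha|\ge1$ use \eqref{inf}, noting that the moving interval risk is finite at $|\alpha|=1$. Let $|\alpha|<1$. By Theorem \ref{lower}(ii), \eqref{L0}, Proposition \ref{upper}(i) and $M\ge K^2$,
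\[
\ED{|\alpha|}_I-\ED{|\alpha|}_P\ge\Bigl(\frac7{32}-\frac1{3\sqrt3}\Bigr)\frac M{N^2}>\frac M{40N^2}.
\]
Part (ii) follows from Theorem \ref{lower}(i), $L_\alpha(M)\ge L_\alpha(K^2)$ and Proposition \ref{upper}(ii).\QED

Now we turn to a general symmetric $f$. A comparison with arbitrary fixed intervals is then impossible. For total variation, the leading term of either risk is the same constant times $\sum_i\sqrt{m_i(1-m_i)/n}$, and this is largest for equal probabilities. We therefore compare the two methods at the same $m$. Write $ED_I(n,m)$ and $ED_P(n,m)$ to display the sample size and the probabilities.

\begin{theo}\label{all}
Let $n\ge1$. Take any ranks \eqref{ranks}, put $m_i=k_i/(n+1)$, and suppose that $m_i\le1/2$ for all $i$. Then, for every symmetric $f$,
\begin{equation}\label{main}
ED_P(n,m)\ \le\ ED_I(n+1,m)\ \le\ ED_I(n,m).
\end{equation}
The first inequality is an equality for total variation. It is strict if $f$ is strictly convex and $ED_P(n,m)<\infty$.
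\end{theo}

The theorem rests on an inequality between the beta and binomial distributions, whose proof is given in the Appendix. For $t\ge1$ let
\[
\phi_t(x)\triangleq(x-t)_++(1-tx)_+ .
\]
Each $\phi_t$ is convex and symmetric.

\begin{prop}\label{cell}
Let $k$ and $N$ be integers with $1\le k\le N/2$. Let $S_k\sim Bin(N,k/N)$ and $Z_k/N\sim Beta(k,N-k)$. Then
\[
G_k(t)\triangleq k\bigl\{E[\phi_t(S_k/k)]-E[\phi_t(Z_k/k)]\bigr\}\ge0\quad(t\ge1),\qquad G_k(1)=0 .
\]
\end{prop}

\noindent--\textit{Proof of Theorem \ref{all}}--\\
We use the standard mixture representation of an $f$-divergence (cf.\ \cite{LV,RW}). Symmetry gives $f'(1-)=-f'(1+)$, so $f'(1+)\ge0$. Let $\nu$ be the measure on $[1,\infty)$ that equals $df'$ on $(1,\infty)$ and has mass $f'(1+)$ at $1$. Then $f(x)=\int\phi_t(x)\,\nu(dt)$ for $x\ge1$. This extends to $0<x<1$ by symmetry, and to $x=0$ by monotone convergence. By Tonelli's theorem and Proposition \ref{cell},
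\[
ED_I(n+1,m)=ED_P(n,m)+\frac1N\sum_{i=0}^p\int G_{k_i}(t)\,\nu(dt)\ge ED_P(n,m).
\]
For total variation $\nu$ is concentrated at $1$, so equality holds. If $f$ is strictly convex, $\nu$ charges every interval. Strictness then follows from $G_k(t)\to kP(S_k=0)>0$ as $t\to\infty$.

Finally, the relative frequency of $n+1$ observations is the average of the $n+1$ leave-one-out relative frequencies. Jensen's inequality gives the second inequality.\QED

We note the following points about \eqref{main}.
\begin{enumerate}
\item The left-hand side does not depend on $F$. Hence it is also at most the worst-case risk, over $F$, of any fixed partition into $K$ intervals. If $K$ divides $n+1$, the theorem covers the balanced ranks with $m_i=1/K$.
\item For no admissible $n$ and $m$ can $n+1$ be replaced by $n+2$. For a cell with $m_i=k/N$, let $Y=Z_k/k$ and $Y'=S/(k+m_i)$, where $S\sim Bin(N+1,m_i)$. Both have mean one and no atom at one. De Moivre's formula for the mean absolute deviation (see \cite{DZ}) and $G_k(1)=0$ give
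\[
E|Y'-1|=2(1-m_i)P(S_k=k)=E|Y-1| .
\]
So $E[\phi_t(Y)]$ and $E[\phi_t(Y')]$ have the same value at $t=1$, and the same right derivative $\frac12E|Y-1|-1$. Near $t=1$ the first is strictly convex and the second is linear. Thus $ED_P(n,m)>ED_I(n+2,m)$ for $f=\phi_t$ with $t>1$ close to $1$.
\item Symmetry cannot be dropped. If all $k_i=1$ and $f(x)=x^3-1$, then $ED_P(n,m)\to5$ and $ED_I(n,m)\to4$ as $n\to\infty$. These limits come from the third moments of the exponential and Poisson laws with mean one.
\item The condition $m_i\le1/2$ cannot simply be dropped either. Take $p=n_1=1$ and $f=\phi_{1+1/N}$. The same limit laws give
\[
N\{ED_I(n+1,m)-ED_P(n,m)\}\to3e^{-1}-1-e^{-2}<0 .
\]
\end{enumerate}

Finally, let the mother distribution be absolutely continuous on $\mathbb R^d$. We use the statistically equivalent blocks of Wald \cite{Wald} and Tukey \cite{Tukey}. Start with $\mathbb R^d$, which contains $N-1$ observations. A region containing $k-1$ observations is cut along some coordinate at the $j$th smallest of them, and that observation is discarded. The two new regions contain $j-1$ and $k-j-1$ observations. Repeat this according to a plan fixed in advance, until the regions contain $k_0-1,\ldots,k_p-1$ observations.

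\begin{coro}\label{multi}
Theorems \ref{alpha} and \ref{all} hold for every $d$, with these regions in place of the moving intervals and any fixed measurable partition in place of the fixed intervals.
\end{coro}
\pf
By the theorem of Wald and Tukey, the probabilities of the regions have the Dirichlet distribution with parameters $(k_0,\ldots,k_p)$. The counts in a fixed partition are multinomial. Hence both risks are the same as for $d=1$.\QED

The recursive partition of \cite{Sheena23} keeps each cutting observation and rounds the ranks differently. Corollary \ref{multi} settles the question left open there for the present variant, and makes no claim about that exact construction.

\section{Appendix}
\noindent--\textit{Proof of Proposition \ref{upper}(ii)}--\\
Let $p\ge2$. The mean of $k_i-N/K$ is $-1/K$ for $i<p$ and $p/K$ for $i=p$. The numbers $0,\theta_1,\ldots,\theta_p$ take each of the values $0,1/l,\ldots,(l-1)/l$ equally often, where $l=K/\gcd(n,K)$. Hence
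\[
\sum_i\theta_i(1-\theta_i)=\frac K6(1-l^{-2})\le\frac{K^2-1}{6K},
\]
and
\[
E\sum_i(k_i-N/K)^2=\frac pK+2\sum_i\theta_i(1-\theta_i)\le\frac{p(p+5)}{3K}.
\]
We have $\psi(k)-\psi(k')\le(k-k')/k'$ for integers $k\ge k'\ge1$, and $k_i>n/K-2>0$. Therefore $\Psi\le\sum_i(k_i-N/K)^2/(n/K-2)$. By \eqref{jeff} and \eqref{cond},
\[
\ED{|\alpha|}{}_P^*-\frac p{2N}\le\frac{p(p+5)}{6N(n-2K)}\le\frac{p(7p+24)}{32nN}<L_0(K^2)-\frac p{2N}.
\]

Let $p=1$. If $n$ is even, the ranks are the balanced ones, and part (i) with \eqref{L0} suffices. Let $N=2j\ge4$. Then $(k_0,k_1)$ is $(j,j)$ or $(j-1,j+1)$, each with probability $1/2$. Since $L_\alpha$ is affine in $\alpha^2$, by \eqref{mono} it is enough to treat $\alpha=1$ and $\alpha=0$. For $\alpha=1$ we have $E[\Psi]=2n/(n^2-1)$, so the risk is
\[
\frac1{2n}+\frac{n^2+1}{2nN(n^2-1)}<\frac1{2n}+\frac1{2n^2}=L_1(4).
\]
For $\alpha=0$ put $\chi(x)=\Gamma(x+\frac12)/\Gamma(x)$. The risk is
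\[
4-\sqrt2\,\frac{\chi(j-1)+2\chi(j)+\chi(j+1)}{\chi(2j)}
=4-4\,\frac{\sqrt2\,\chi(j)}{\chi(2j)}\Bigl(1-\frac1{4nN}\Bigr).
\]
The derivative of $\log(\chi(x)/\sqrt x)$ is $\frac12\int_0^\infty e^{-xw}\tanh(w/4)\,dw\le1/(8x^2)$. Hence $\sqrt2\,\chi(j)/\chi(2j)\ge e^{-1/(8N)}$, and the risk is at most
\[
\frac1{2N}-\frac1{32N^2}+\frac1{768N^3}+\frac1{nN}
=L_0(4)-\frac{15N-n}{32n^2N^2}+\frac1{768N^3}<L_0(4).
\]
\QED

\noindent--\textit{Proof of Proposition \ref{cell}}--\\
We express both expectations through one smooth function of two variables, and prove a monotonicity property of this function along rays from the origin. Smoothing binomial quantities by beta distributions with real parameters is a known device; see e.g.\ Wiklund \cite{Wik}.

For real $a,b\in[0,N]$ let $Z_a/N\sim Beta(a,N-a)$, with $Z_0=0$ and $Z_N=N$, and let $S_b\sim Bin(N,b/N)$. Define
\[
A(a,b)\triangleq\tfrac12E|Z_a-b|,\qquad W(a,b)\triangleq A(a,b)-A(b,a).
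\]
Since $N-Z_a$ has the law of $Z_{N-a}$,
\begin{equation}\label{Wsym}
W(N-a,N-b)=W(a,b)=-W(b,a),\qquad W(a,N-a)=W(0,b)=0 .
\end{equation}
For an integer $j\in[0,N]$, both $E(Z_j-b)_+$ and $E(j-S_b)_+$ equal $j$ at $b=0$. Both have the derivative $-P(Bin(N-1,b/N)\le j-1)$ in $b$. They therefore coincide, and
\begin{equation}\label{dual}
A(j,b)=\tfrac12E|S_b-j| .
\end{equation}

The function $A(\cdot,b)$ is convex (cf.\ \cite{ABC}). Indeed, realize $Z_a$ as $N\Gamma_a/\Gamma_N$ for a gamma process $(\Gamma_a)$. Put $Z=Z_{a-h}$, $U=Z_a-Z_{a-h}$ and $U'=Z_{a+h}-Z_a$. As $U,U'\ge0$,
\[
|Z+U+U'-b|+|Z-b|\ge|Z+U-b|+|Z+U'-b|,
\]
and $Z+U'$ has the law of $Z_a$. Taking expectations gives midpoint convexity, and $A$ is continuous.

For $b\ge0$ let $H(b)\triangleq\frac12E|S_k-b|-\frac12E|Z_k-b|$. Since $S_k$ and $Z_k$ have the same mean,
\begin{equation}\label{GH}
G_k(t)=H(tk)+tH(k/t).
\end{equation}
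By \eqref{dual}, $\frac12E|S_k-b|$ is the linear interpolation of $A(\cdot,k)$ between the integers. Hence
\begin{equation}\label{HW}
H(b)\ge W(b,k)\quad(0\le b\le N),\qquad\text{with equality for integer }b .
\end{equation}
In particular $G_k(1)=0$. Moreover $H$ is concave between consecutive integers and vanishes for $b\ge N$.

For $a,b\in(0,N)$, where $A$ is smooth, put
\begin{gather*}
J(a,b)\triangleq-\frac d{ds}\,\frac{A(sa,sb)}s\bigg|_{s=1},\qquad
\Pi(a,b)\triangleq E\Bigl[\frac{bR}{bR+(N-b)V}\Bigr],\\
\beta(a,b)\triangleq\frac{\Gamma(N+1)}{\Gamma(a+1)\Gamma(N-a+1)}\Bigl(\frac bN\Bigr)^a\Bigl(1-\frac bN\Bigr)^{N-a},
\end{gather*}
where $R\sim Beta(1,a)$ and $V\sim Beta(1,N-a)$ are independent. For fixed $t$,
\begin{equation}\label{ray}
a^2\frac d{da}\,\frac{W(a,ta)}a=J(ta,a)-J(a,ta).
\end{equation}
The next three lemmas determine the sign of \eqref{ray}.

\begin{lemm}\label{Jform}
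$J(a,b)=a\,\beta(a,b)\,\Pi(a,b)$.
\end{lemm}
\pf
In the definition of $J$ we may replace $A$ by $C(a,b)\triangleq E(Z_a-b)_+=A(a,b)+(a-b)/2$. Let $s<1$ and $h=(1-s)a$. Then $Z_{sa}$ has the law of $Z_aT$, where $T\sim Beta(sa,h)$ is independent of $Z_a$ and $E[T]=s$. Therefore
\[
\frac{C(sa,sb)}s-C(a,b)=E[(b-Z_aT/s)_+;Z_a>b]+E[(Z_aT/s-b)_+;Z_a\le b].
\]
The last term is $O(h^2)$, because its integrand is $O(h)$ and vanishes unless $sb<Z_a\le b$. The first integrand is at most $b(1-T)$, and the beta function satisfies $1/B(sa,h)\sim h$. Dividing by $1-s$ and using dominated convergence, we get, with $y=b/N$,
\[
J(a,b)=\frac{aN}{B(a,N-a)}\int_y^1\!\!\int_0^{y/x}\frac{(y-x\tau)(x\tau)^{a-1}(1-x)^{N-a-1}}{1-\tau}\,d\tau\,dx .
\]
The substitution $x\tau=y(1-r)$, $x=y+(1-y)v$ turns the double integral into
\[
y^a(1-y)^{N-a}\int_0^1\!\!\int_0^1\frac{yr}{yr+(1-y)v}(1-r)^{a-1}(1-v)^{N-a-1}dr\,dv .
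\]
This equals $y^a(1-y)^{N-a}\Pi(a,b)/\{a(N-a)\}$, which proves the lemma.\QED

\begin{lemm}\label{slope}
Let $1\le a\le N-1$, and write $\logit x=\log\{x/(1-x)\}$. As a function of $\ell=\logit(b/N)$, $\logit\Pi(a,b)$ has derivative at least $2/3$.
\end{lemm}
\pf
Write $U\preceq U'$ (the dispersive order) if the quantile function of $U'$ minus that of $U$ is nondecreasing. We use the theorem of Lewis and Thompson \cite{LT} (see also Theorem 1.1 of \cite{Kl}): if $U\preceq U'$, and $U''$ is independent of them and has a log-concave density, then $U+U''\preceq U'+U''$.

Let $\xi,\xi'$ be independent standard exponential variables. We may take $R=1-e^{-\xi/a}$. Then $\log R$ is a function of $\log\xi$ with derivative in $(0,1)$, so $\log R\preceq\log\xi$. Likewise $-\log V\preceq-\log\xi'$. The densities of $-\log V$ and $\log\xi$ are log-concave, the former because $N-a\ge1$. Hence
\[
U\triangleq\log R-\log V\ \preceq\ \log\xi-\log V\ \preceq\ \log\xi-\log\xi'\triangleq U_0 .
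\]
Let $\Lambda$ be the inverse of $\logit$. Then $\Pi=E[\Lambda(\ell+U)]$ and $d\Pi/d\ell=\Pi-E[\Lambda(\ell+U)^2]$. Put $\Pi_0(x)=E[\Lambda(x+U_0)]$ and choose $x$ with $\Pi_0(x)=\Pi$.

Let $q$ and $q_0$ be the quantile functions of $\Lambda(\ell+U)$ and $\Lambda(x+U_0)$. The difference $q_0-q$ has integral zero and can change sign only from $-$ to $+$. Since $q_0+q$ increases, $\int(q_0^2-q^2)\ge0$. Thus $d\Pi/d\ell\ge\Pi_0'(x)$, and it remains to prove $\Pi_0'\ge\frac23\Pi_0(1-\Pi_0)$.

As $\Lambda(U_0)$ is uniform, direct integration gives $\sigma\triangleq2\Pi_0-1=(\sinh x-x)/(\cosh x-1)$. The required inequality is $3\sigma'-1+\sigma^2\ge0$. It follows from
\[
(\cosh x-1)^2(3\sigma'-1+\sigma^2)=4-4\cosh x+x\sinh x+x^2=\sum_{j\ge3}\frac{2j-4}{(2j)!}\,x^{2j}\ge0
\]
and continuity at $x=0$.\QED

\begin{lemm}\label{key}
If $N\ge5$, $1\le a<b$, $b\ge2$ and $a+b\le N$, then $J(a,b)\ge J(b,a)$.
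\end{lemm}
\pf
\emph{Step 1: the diagonal.} Binet's formula and integration by parts give
\[
\varepsilon(s)\triangleq s\{\log s-\psi(s)\}-\frac12=\int_0^\infty e^{-sw}\Bigl\{\frac1{w^2}-\frac1{4\sinh^2(w/2)}\Bigr\}dw .
\]
The function in the last braces lies in $(0,1/12]$, because
\[
0<\frac1{x^2}-\frac1{\sinh^2x}=2\sum_{j\ge1}\frac{\pi^2j^2-x^2}{(\pi^2j^2+x^2)^2}\le\frac13 .
\]
Hence
\begin{equation}\label{eps}
0<\varepsilon(s)\le\frac1{12s},\qquad0<-\varepsilon'(s)\le\frac1{12s^2}.
\end{equation}
Write $\bar s=N-s$ and $\kappa(s)=\Pi(s,s)$. The classical formula for the beta mean absolute deviation (see \cite{DZ}) reads
\[
C(s,s)=\frac{(s/N)^s(\bar s/N)^{\bar s}}{B(s,\bar s)}=\frac{s\bar s}N\,\beta(s,s).
\]
Its logarithmic derivative is $\{\frac12+\varepsilon(s)\}/s-\{\frac12+\varepsilon(\bar s)\}/\bar s$. Also $J(s,s)=C(s,s)-s\frac d{ds}C(s,s)$. Using Lemma \ref{Jform} we obtain
\begin{align}
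\frac d{ds}\log\{s\beta(s,s)\}&=\frac{\frac12+\varepsilon(s)}s+\frac{\frac12-\varepsilon(\bar s)}{\bar s},\label{diag}\\
\kappa(s)&=\frac12-\frac{\bar s}N\varepsilon(s)+\frac sN\varepsilon(\bar s).\nonumber
\end{align}
By \eqref{eps},
\[
\kappa(s)+\kappa(\bar s)=1,\qquad
0<\kappa'(s)\le\frac1{12s^2}+\frac1{12\bar s^2},\qquad
\kappa(s)\ge\frac{6s-1}{12s}.
\]
For $1\le s\le N-1$ we have $2\bar s\kappa(s)\ge1$. Indeed, either $s\ge N/2$ and $\kappa\ge1/2$, or $\bar s\ge5/2$ and $\kappa\ge5/12$. In this range, therefore,
\begin{equation}\label{kap}
\frac{\kappa'(s)}{\kappa(s)}\le\frac1{s(6s-1)}+\frac1{6\bar s}.
\end{equation}

\emph{Step 2: reduction to one variable.} Let $\omega=\exp\{\frac23\int_a^b(s^{-1}+\bar s^{-1})ds\}$. Lemma \ref{slope} gives
\[
\Pi(a,b)\ge\frac{\omega\kappa(a)}{1-\kappa(a)+\omega\kappa(a)},\qquad
\Pi(b,a)\le\frac{\kappa(b)}{\kappa(b)+\omega(1-\kappa(b))}.
\]
The second denominator minus the first is $(\omega-1)(1-\kappa(a)-\kappa(b))$. This is nonnegative because $a\le N-b$. Hence
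\begin{equation}\label{Pi}
\Pi(a,b)/\Pi(b,a)\ge\omega\,\kappa(a)/\kappa(b).
\end{equation}
Next, $\frac\partial{\partial s}\log\beta(a,s)=(a-s)(s^{-1}+\bar s^{-1})$. Integration by parts gives
\begin{align}
\Delta&\triangleq\log\frac{\beta(a,b)\beta(b,b)}{\beta(a,a)\beta(b,a)}=\int_a^b(a+b-2s)\Bigl(\frac1s+\frac1{\bar s}\Bigr)ds\nonumber\\
&=\int_0^{b-a}u(b-a-u)\Bigl\{\frac1{(a+u)^2}-\frac1{(N-b+u)^2}\Bigr\}du\ \ge0.\label{Delta}
\end{align}
Combining Lemma \ref{Jform} with \eqref{eps}--\eqref{Delta},
\begin{align*}
\log\frac{J(a,b)}{J(b,a)}
&\ge\Delta+\int_a^b\Bigl\{\frac1{6s}+\frac1{6\bar s}-\frac{\varepsilon(s)}s+\frac{\varepsilon(\bar s)}{\bar s}-\frac{\kappa'(s)}{\kappa(s)}\Bigr\}ds\\
&\ge\Delta-\{Q(b)-Q(a)\},
\end{align*}
where
\[
Q(s)\triangleq\log\Bigl(6-\frac1s\Bigr)-\frac1{12s}-\frac{\log s}6,\qquad
sQ'(s)=\frac1{6s-1}+\frac1{12s}-\frac16 .
\]

\emph{Step 3: $Q(b)-Q(a)\le\Delta$.} On $[1,\infty)$ the function $sQ'(s)$ decreases. It is positive at $4/3$ and negative at $2$. So $Q$ is unimodal, concave on $[1,4/3]$, and decreasing on $[2,\infty)$. To five decimals,
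\[
Q(1)=1.52610,\quad Q(4/3)=1.54778,\quad Q(2)=1.54756,\quad Q(3)=1.52372 .
\]
If $b\ge3$, then $Q(b)<Q(1)$. If $a\ge4/3$, we use $Q(b)\le Q(2)<Q(4/3)$. In either case unimodality gives $Q(b)\le Q(a)$, and we are done.

Otherwise $\delta\triangleq2-a\in(2/3,1]$ and $N-b>2$. Concavity of $Q$ on $[1,4/3]$ and $Q(2)<Q(4/3)$ give
\[
Q(b)-Q(a)\le Q(2)-Q(a)\le(4-3a)\{Q(2)-Q(1)\}\le0.022\,(3\delta-2).
\]
On the other hand, \eqref{Delta} and Jensen's inequality give
\[
\Delta\ge\int_0^\delta\!\!\int_a^2\frac{2u(\delta-u)}{(x+u)^3}\,dx\,du
\ge\frac{\delta^4}6\cdot\frac2{2^3}\ge\frac{\delta^3}{36}\ge\frac{3\delta-2}{36},
\]
because $x+u$ has mean $2$ under the weight $u(\delta-u)$. As $1/36>0.022$, the lemma follows.\QED

We now prove $G_k(t)\ge0$ for $t>1$, in three cases.

\medskip
\emph{Case 1: $tk\ge N-k$.} We first show that
\begin{equation}\label{Wpos}
W(i,l)\ge0\qquad\text{for integers }0\le i\le l\text{ with }i+l\le N .
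\end{equation}
By \eqref{Wsym} we may assume $1\le i<l$ and $i+l<N$. If $N\le4$, this leaves only $N=4$ and $(i,l)=(1,2)$, where \eqref{dual} gives
\[
W(1,2)=E(1-S_2)_+-E(S_1-2)_+=\frac{16}{256}-\frac{14}{256}>0 .
\]
If $N\ge5$, then by \eqref{ray} and Lemma \ref{key}, $W(a,la/i)/a$ is nonincreasing on $i\le a\le Ni/(i+l)$. It vanishes at the right end by \eqref{Wsym}. This proves \eqref{Wpos}.

Since $k\le N/2$, we get $H(j)=W(j,k)\ge0$ for integers $0\le j\le k$, and $H(j)=W(N-j,N-k)\ge0$ for integers $N-k\le j\le N$. By concavity between integers, $H\ge0$ on $[0,k]\cup[N-k,\infty)$. So both terms of \eqref{GH} are nonnegative.

\medskip
\emph{Case 2: $tk<N-k$ and $k\ge2$.} Here $N\ge5$. Put $a_0=k/t$ and $\Phi(a)=W(a,ta)/a$. By \eqref{GH} and \eqref{HW},
\[
G_k(t)\ge k\{H(a_0)/a_0-\Phi(k)\}.
\]
By \eqref{ray} and Lemma \ref{key}, $\Phi$ is nonincreasing on $[\max(a_0,1),k]$. If $a_0\ge1$, then \eqref{HW} gives $H(a_0)/a_0\ge\Phi(a_0)\ge\Phi(k)$, as required.

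Let $a_0<1$. For $a_0\le a\le1$ and $b=ta$, define
\[
\tilde\Phi(a)\triangleq\frac{\frac12E|S_b-a|-A(b,a)}a=\Bigl(1-\frac bN\Bigr)^N+\frac{t-1}2-\frac{A(b,a)}a .
\]
Then $\tilde\Phi(a_0)=H(a_0)/a_0$, $\tilde\Phi(1)=\Phi(1)$, and $a^2\tilde\Phi'(a)=J(b,a)-a\beta(1,b)$. Note that $2\le b\le N-1$. For such a fixed $b$, both $a^{b-1}(N-a)^{N-b}$ and $\Pi(b,a)$ increase in $a\in(0,1]$. Lemmas \ref{Jform} and \ref{key} therefore give
\[
J(b,a)/a\le J(b,1)\le J(1,b)\le\beta(1,b).
\]
Thus $\tilde\Phi'\le0$, and $H(a_0)/a_0\ge\Phi(1)\ge\Phi(k)$.

\medskip
\emph{Case 3: $k=1$.} Case 1 covers $N=2$, so let $N\ge3$ and $\rho=1-1/N$. We have
\[
G_1(t)=E(S_1-t)_++\rho^N-(1-t/N)_+^N-E(1-tZ_1)_+ .
\]
This function is concave on $[1,2]$ and on $[2,3]$, and $G_1(1)=0$. So it suffices to treat $t=2$ and $t\ge3$. The density of $Z_1$ is at most $\rho$, hence $E(1-tZ_1)_+\le\rho/(2t)$. For $t\ge3$,
\[
G_1(t)\ge\frac14-e^{-3}-\frac16>0 .
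\]
For $t=2$ we use $\rho^{N-1}\ge e^{-1}$, $(1-2/N)^{N-1}\le e^{-2}$ and
\[
E(S_1-2)_+\ge P(S_1=3)=\tfrac16(1-2/N)\rho^{N-2}.
\]
They give
\[
G_1(2)\ge\Bigl(1-\frac2N\Bigr)\Bigl(\frac1{6e}-\frac1{e^2}\Bigr)+\rho\Bigl(\frac1e-\frac14\Bigr)
\ge\Bigl(1-\frac2N\Bigr)\Bigl(\frac7{6e}-\frac1{e^2}-\frac14\Bigr)>0 .
\]
This completes the proof of Proposition \ref{cell}.\QED

\end{document}
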